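# How Inexact Can Sketched SQP Be? An Order-Optimal Forcing Term and Lower Bounds for Every Merit Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential quadratic programming (SQP) with Newton systems solved by iterative randomized sketching, and ask how far the accuracy condition of Hong, Na and Kolar can be relaxed. Let $\xi_B$ bound the reduced Hessian approximation from below, $\sqrt{\xi_G}$ bound the singular values of the constraint Jacobian from below, and $\Upsilon$ bound the Hessian and its approximation from above. For bounded iterates, we show that a relative residual of order $\xi_B\sqrt{\xi_G}/\Upsilon^2$ gives global convergence with line search on the exact augmented Lagrangian. Up to an absolute constant, no merit function allows more. On a two-variable quadratic program with a fixed positive definite Hessian approximation, a two-block sketch with a larger tolerance almost surely keeps the KKT residual away from zero, for all stepsizes in $[0,1]$. For each isotropic sketch of size at most a sixteenth of the number of constraints, we also construct ill-conditioned problems, with the identity as Hessian approximation, on which the same obstruction holds in each iteration with high probability. It applies to every termination test that uses between order $\gamma^{-1}\log\kappa$ and order $\gamma^{-1}\kappa^2\log\kappa$ sketches, where $\gamma$ is the relative sketch size and $\kappa$ is the condition number of the Newton system. The latter order also suffices.

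## 1. Introduction

We study the equality-constrained problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t. } c(x)=0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and the Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. An inexact SQP method stops its linear solver once the residual of the Newton system is at most $\theta\|\nabla\mathcal L\|$. The number $\theta$ is called the forcing term. With exact Hessians, every $\theta<1$ gives local convergence [4]. Globally convergent methods replace the Hessian by an approximation, and the admissible range of $\theta$ is then less clear.

Hong, Na and Kolar [8] solve the Newton system by iterative randomized sketching [7] and perform line search on the exact augmented Lagrangian of Di Pillo and Grippo [6],

$$\mathcal L_\eta(x,\lambda)=\mathcal L(x,\lambda)+\frac{\eta_1}{2}\|c(x)\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L(x,\lambda)\|^2. \tag{1.2}$$

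They prove almost sure global convergence and local linear convergence under a small forcing term. When all matrix norms are of order one and the bounds $\xi_B,\xi_G$ are attained, their conditions (2.6)–(2.7) impose $\theta=O((\xi_B\xi_G)^3\eta_2/\eta_1)$. At the penalty parameters of their Lemma 10, this is $O((\xi_B\xi_G)^5)$. The extended version [9] keeps the cubic factor, and related accuracy conditions appear in [1, 11]. Stochastic variants instead require sufficiently many sketching steps [10, 16]. All these conditions are sufficient. They leave open whether another analysis, merit function or termination test could accept much cheaper directions.

In this paper, we answer this question with three results.

First, the forcing term can be raised to order $\xi_B\sqrt{\xi_G}/(\Upsilon\zeta)$, where $\zeta\le2\Upsilon$ bounds the error of the Hessian approximation (Theorem 1). Above a constant multiple of this value, the residual test can accept a direction pointing straight away from the solution (Proposition 2). Thus (1.2) tolerates as much inexactness as any merit function, up to a constant.

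Second, when $\zeta$ is of order $\Upsilon$, the sketching solver itself produces bad directions. In Theorem 3 they confine the iterates to a cone, almost surely and for all stepsizes in $[0,1]$.

Third, on sufficiently ill-conditioned problems, this failure occurs with high probability for every isotropic sketch of moderate size, and for every termination test that does not stop within a short initial phase (Theorem 4). On these problems, the inner loop of [8] can be shortened by at most a constant factor within this class of tests.

The termination tests of Byrd, Curtis and Nocedal [2] have problem-independent parameters. This does not conflict with our results, since those tests also check a model reduction, which can force a small residual. Convergence rates of the sketching solver are studied in [5, 7], whereas our bounds concern the accuracy needed by the outer iteration. That inexact linear algebra can destabilize Newton-type optimization was observed for approximate constraint Jacobians in [12]. We use two earlier ideas: a trapping region that defeats every line search, as in Wächter and Biegler [15], and the alignment of the Kaczmarz error with the least singular vector, due to Steinerberger [14]. We know of no earlier matching bounds for the forcing term in this setting.

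## 2. Method

We write $z=(x,\lambda)$, $H=\nabla_x^2\mathcal L$, and $G$ for the Jacobian of $c$. Norms are Euclidean or operator norms, and a subscript $k$ denotes evaluation at $z_k$. Given a symmetric approximation $B_k$ of $H_k$, the Newton system is

$$\Gamma_k\Delta z_k=-\nabla\mathcal L_k,\qquad \Gamma_k=\begin{pmatrix}B_k&G_k^T\\G_k&0\end{pmatrix}. \tag{2.1}$$

Within one outer iteration we drop $k$, write $w=\nabla\mathcal L$, and index the inner iterations by $j$. As in [8], the solver starts from $d_0=0$, draws sketch matrices $S_j$, and sets

$$r_j=\Gamma d_j+w,\qquad d_{j+1}=d_j-\Gamma S_j(S_j^T\Gamma^2S_j)^\dagger S_j^Tr_j. \tag{2.2}$$

Let $\Pi_j$ and $P_j$ be the orthogonal projectors onto the ranges of $S_j$ and $\Gamma S_j$. The error $e_j=d_j-\Delta z$ satisfies $r_j=\Gamma e_j$ and $e_{j+1}=(I-P_j)e_j$.

**Step Acceptance Condition.** Given $\theta\in(0,1)$, the solver returns the first $d_j$ with

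$$\|r_j\|\le\theta\|w\|. \tag{2.3}$$

Calling the returned direction $d$, we set $z_{k+1}=z_k+\alpha_kd$. Algorithm 1 in Appendix C finds $\alpha_k$ by backtracking from one until

$$\mathcal L_\eta(z_k+\alpha_kd)\le\mathcal L_\eta(z_k)+\beta\alpha_k\nabla\mathcal L_\eta(z_k)^Td. \tag{2.4}$$

Our lower bounds allow any $\alpha_k\in[0,1]$, chosen with full knowledge of the problem and of $d$.

## 3. Convergence Analysis

We use the following assumptions.

**Assumption 1** *The functions $f$ and $c$ are twice continuously differentiable with locally Lipschitz Hessians, and the iterates $\{z_k\}$ are bounded.*

**Assumption 2** *There are constants $\xi_B,\sqrt{\xi_G}\in(0,\Upsilon]$ and $\zeta\in[\xi_B\sqrt{\xi_G}/\Upsilon,\,2\Upsilon]$ such that, for all $k$,*

$$G_kG_k^T\succeq\xi_GI,\qquad \|B_k\|\le\Upsilon,\qquad\|H_k\|\le\Upsilon,\qquad\|H_k-B_k\|\le\zeta,$$

*and $y^TB_ky\ge\xi_B\|y\|^2$ whenever $G_ky=0$.*

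**Assumption 3** *The sketches are i.i.d., and $\gamma:=\lambda_{\min}(\mathbb E\Pi_j)>0$. We write $\varrho:=\lambda_{\max}(\mathbb E\Pi_j)/\gamma$.*

The choice $\zeta=2\Upsilon$ is always valid. Assumption 3 is equivalent to the sketching assumption of [8]. We call a sketch *isotropic* if $\varrho=1$. Gaussian and uniform (block) Kaczmarz sketches are isotropic, with $\gamma$ equal to the sketch size divided by $n+m$. Define

$$\omega=\frac{\xi_B\sqrt{\xi_G}}{\Upsilon\zeta}\le1,\qquad \eta_1=\frac{2500\,\Upsilon^2}{\xi_B\xi_G},\qquad \eta_2=\frac{\xi_B}{4\zeta^2}. \tag{3.1}$$

**Theorem 1 (Global and local convergence)** *Suppose Assumptions 1–3 hold for Algorithm 1 with the parameters (3.1), $\beta\in(0,1/3]$ and $0<\theta\le\omega/800$. Then, almost surely, every inner loop terminates and $\|\nabla\mathcal L_k\|\to0$. If in addition $z_k$ converges and $\|H_k-B_k\|\to0$, then $\alpha_k=1$ for all large $k$, and*

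$$\|\nabla\mathcal L_{k+1}\|\le(\theta+o(1))\|\nabla\mathcal L_k\|.$$

The parameters are fixed from the bounds in Assumption 2, and no descent test is needed. We have not optimized the absolute constants.

## 4. Lower Bounds

We first show that $\omega$ has the right dependence on all four parameters if the solver may return any direction satisfying (2.3).

**Proposition 2 (Worst-case residuals)** *For any constants as in Assumption 2 with $\xi_B\le\Upsilon/2$, there is a quadratic program with $n=2$, $m=1$ and unique solution $z^\star=0$, together with a matrix $B$, satisfying Assumption 2 and the following. At every point $z$ of some ray from $z^\star$, the direction $d=z-z^\star$ has relative residual at most $64\,\omega$.*

To treat the actual solver (2.2), we use one family of problems. Let $n=m+1$ and $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$. For $A\ge64$, $1\le b\le A$, $0<s\le b$ and an orthogonal $U\in\mathbb R^{m\times m}$, set

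$$f(x)=\frac{u^2}{2A^2}-Auv+\frac b2v^2+\frac12\|y\|^2,\qquad c(x)=U\begin{pmatrix}sv\\y\end{pmatrix},\qquad B_k=\operatorname{diag}(1,b,I). \tag{4.1}$$

We take $s\le1$ when $m>1$. The unique KKT point is $z^\star=0$. It is the global minimizer and satisfies the second-order sufficient condition. Assumption 2 holds with

$$\xi_B=1,\qquad\xi_G=s^2,\qquad\Upsilon=2A,\qquad\zeta=2\Upsilon,\qquad\text{so that}\qquad\omega=\frac{s}{8A^2}.$$

Write $U^T\lambda=(\lambda_1,\lambda_\perp)$. In the orthonormal coordinates $(u,v,\lambda_1,(y,\lambda_\perp))$,

$$\Gamma=1\oplus\begin{pmatrix}b&s\\s&0\end{pmatrix}\oplus\begin{pmatrix}I&I\\I&0\end{pmatrix},\qquad w=(-p,-g,sv,w_\perp),$$

where $p=Av-u/A^2$, $g=Au-bv-s\lambda_1$ and $w_\perp=(y+\lambda_\perp,y)$. We split a residual in the same way, as $r=(r_u,r_v,r_c,r_\perp)$. Define

$$\ell=g+\tfrac12A^2v,\qquad \mathcal C=\{z:\ 0\le g\le\tfrac14A^3v,\ \ |u|\le\ell,\ \ \|w_\perp\|\le Av\}.$$

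Since $(u,v,g,w_\perp)$ are linear coordinates for $z$, the set $\mathcal C$ is a closed convex cone with nonempty interior. We call a direction *outward* at $z$ if its residual satisfies

$$r_c\ge\frac{8s}{A^2}\|w\|,\qquad \|(r_u,r_v,r_\perp)\|\le\frac{\|w\|}{A^2}. \tag{4.2}$$

By Lemma 8, if $z_0\in\mathcal C\setminus\{0\}$ and the first $k$ directions are outward, then for all stepsizes in $[0,1]$,

$$z_k\in\mathcal C,\qquad \|\nabla\mathcal L_k\|\ge\frac{\|\nabla\mathcal L_0\|}{A}\prod_{i<k}\Big(1+\frac{2\alpha_i}{A}\Big). \tag{4.3}$$

**Theorem 3 (Almost sure failure)** *In (4.1), let $m=1$, $U=1$ and $b=A$. Let each sketch select either the first two rows or the last row of (2.1), with probability $1/2$ each. If $128\,\omega\le\theta<1$ and $z_0\in\mathcal C\setminus\{0\}$, then almost surely every direction returned by (2.3) is outward. Hence (4.3) holds for all $k$, whatever the stepsizes in $[0,1]$.*

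The iterates are therefore either unbounded, or they satisfy Assumptions 1–3 and violate the conclusion of Theorem 1. Multiplying $f$, $c$ and $B$ by a positive constant changes neither the directions nor $\omega$. Thus Theorem 3 covers all constants with $\xi_B\le\Upsilon/128$, $\sqrt{\xi_G}\le\Upsilon/2$ and $\zeta=2\Upsilon$.

The next theorem treats general sketches and termination tests. Here $B_k=I$ and $\|G\|=1$.

**Theorem 4 (General sketches and termination tests)** *Let $m$ be a multiple of 16, and fix any sketching distribution with at most $m/16$ columns that satisfies Assumption 3. In (4.1), let $b=1$, $A\ge10^7\varrho$ and $s\le A^{-3}$. Choose $1\le\Lambda\le s^{-1/3}/\varrho$, and put*

$$\theta_0=2000\sqrt\varrho\,\omega,\qquad N=\Big\lceil\frac\Lambda\gamma\Big\rceil,\qquad \tau=\frac{\log A}{432\,\varrho\gamma s^4},\qquad \delta=\frac{e^{-\Lambda/60}}{s^9}+\frac{e^{-m/20}}{\gamma s^5}.$$

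*There is an orthogonal $U$ such that, at every $z\in\mathcal C\setminus\{0\}$, the following hold with probability at least $1-\delta$.*

*(i) The first index $T$ with $\|r_T\|\le\theta_0\|w\|$ satisfies $T\ge\tau$.*

*(ii) Every $d_j$ with $j\le T$ is outward, provided that $j\ge N$ or $\|r_j\|\le\|w\|/A^2$.*

*Consequently, suppose $z_0\in\mathcal C\setminus\{0\}$ and each inner loop either uses (2.3) with $\theta\in[\theta_0,A^{-2}]$, or stops by any rule at an index in $[N,\tau]$. Then, with probability at least $1-K\delta$, (4.3) holds for all $k\le K$, whatever the stepsizes in $[0,1]$.*

To read off the cost, take an isotropic sketch, $s=A^{-3}$, $\Lambda=1200\log(1/s)$ and $m\ge20\log(s^{-16}/\gamma)$. Then $\delta\le2s^{11}$, and $\Gamma$ has condition number $\kappa\asymp s^{-2}$. Hence

$$N\asymp\gamma^{-1}\log\kappa,\qquad \tau\asymp\gamma^{-1}\kappa^2\log\kappa .$$

By Lemma 6, $O(\gamma^{-1}\kappa^2\log\kappa)$ sketches reach any tolerance polynomial in $1/\kappa$ with high probability. On these problems, this includes the tolerance of Theorem 1 and that of [8] at the penalty parameters of their Lemma 10. The two bounds match, including the logarithm.

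**Corollary 5 (No merit function)** *For Problem (4.1), let $\Phi$ be continuous, with $\Phi(z)>\Phi(0)$ for all nonzero $z\in\mathcal C$ near $0$. Then every neighborhood of $0$ contains a point $\bar z\in\mathcal C\setminus\{0\}$ at which each outward direction $d$ satisfies $\Phi(\bar z+\alpha d)\ge\Phi(\bar z)$ for all small $\alpha\ge0$. The same holds for the ray and the directions of Proposition 2.*

This covers every continuous primal or primal-dual merit function with a strict local minimum at the solution, including the exact $\ell_1$ penalty.

We note the limits of these results. Theorems 3 and 4 use a fixed $B_k\ne H_k$, which the global theory of [8] allows but which differs from the regularization in their experiments. They concern the solver (2.2) started from zero. They do not cover warm starts, accelerated solvers, or separate normal and tangential solves as in [13]. For $\zeta\ll\Upsilon$, we prove sharpness only for worst-case residuals.

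## References

[1] L. Bhan, M. W. Mahoney, and S. Na. An adaptive, parallel, and inexact Newton method for large-scale nonlinear optimal control. arXiv:2609.33206, 2026.

[2] R. H. Byrd, F. E. Curtis, and J. Nocedal. An inexact SQP method for equality constrained optimization. *SIAM J. Optim.*, 19(1):351–369, 2008.

[3] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

[4] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19(2):400–408, 1982.

[5] M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

[6] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 17(5):618–628, 1979.

[7] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36(4):1660–1690, 2015.

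[8] I. Hong, S. Na, and M. Kolar. Adaptive inexact sequential quadratic programming via iterative randomized sketching. *OPT2022: 14th Annual Workshop on Optimization for Machine Learning*, 2022.

[9] I. Hong, S. Na, M. W. Mahoney, and M. Kolar. Constrained optimization via exact augmented Lagrangian and randomized iterative sketching. *ICML*, PMLR 202, 2023.

[10] S. Na and M. W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. arXiv:2205.13687, 2022.

[11] R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu. Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian. arXiv:2402.17170, 2024.

[12] R. Quirynen, S. Gros, and M. Diehl. Inexact Newton-type optimization with iterated sensitivities. *SIAM J. Optim.*, 28(1):74–95, 2018.

[13] O. Smee and F. Roosta. Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683, 2026.

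[14] S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. *SIAM J. Matrix Anal. Appl.*, 42(2):608–615, 2021.

[15] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88:565–574, 2000.

[16] J. Ye and S. Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687, 2026.

## Appendix A. Lemmas

The first lemma is the standard estimate of [7], in the form we need.

**Lemma 6 (Contraction of the inner loop)** *Let $\Gamma$ be symmetric and invertible, with condition number $\kappa$. Then $\|P_je_j\|\ge\|\Pi_jr_j\|/\|\Gamma\|$. Under Assumption 3, for $w\ne0$,*

$$\mathbb P(\|r_j\|>\theta\|w\|)\le(\kappa/\theta)^2e^{-\gamma j/\kappa^2}.$$

**Lemma 7 (Descent direction)** *Let $B,H,G$ satisfy Assumption 2, and let $\Gamma_H$ be $\Gamma$ with $B$ replaced by $H$. Put $D=\operatorname{diag}(\eta_2I_n,\eta_1I_m)$ with the values (3.1). If $w,d$ are any vectors such that $r=\Gamma d+w$ satisfies $\|r\|\le\omega\|w\|/800$, then*

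$$\eta_1\|r\|^2\le\tfrac1{64}w^TDw,\qquad (w+\Gamma_HDw)^Td\le-\tfrac12w^TDw.$$

**Lemma 8 (Invariant cone)** *For Problem (4.1), every $z\in\mathcal C$ satisfies*

$$\tfrac23Av\le p\le\tfrac43Av,\qquad \|w\|\le g+4Av\le\ell\le A\|w\|. \tag{A.1}$$

*If $d$ is outward at $z$ and $\alpha\in[0,1]$, then $z+\alpha d\in\mathcal C$ and $\ell(z+\alpha d)\ge(1+2\alpha/A)\ell(z)$. In particular, outward directions give (4.3).*

**Lemma 9 (Slow eigenvector)** *In the setting of Theorem 4, let $\epsilon>0$ solve $\epsilon(1+\epsilon)=s^2$, and put $t=\epsilon/s$. Then $q=(0,-t,1,0)/\sqrt{1+t^2}$ is an eigenvector of $\Gamma$ with eigenvalue $-\epsilon$. All other eigenvalues have modulus in $[3/5,5/3]$. If $\|\Pi_jq\|^2\le1/2$, then*

$$\|P_jq\|^2\le6\epsilon^2\|\Pi_jq\|^2. \tag{A.2}$$

*Moreover, $U$ can be chosen so that $\mathbb P(\|\Pi_jq\|^2>1/2)\le e^{-m/20}$.*

## Appendix B. Proofs of the Lemmas and Theorems

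### B.1. Proof of Lemma 6

**Proof** Put $y=\Pi_jr_j$. Since $\Gamma y$ lies in the range of $P_j$,

$$\|P_je_j\|\,\|\Gamma y\|\ge(\Gamma y)^Te_j=\|y\|^2,$$

which gives the first claim. It follows that $\mathbb E[\|P_je_j\|^2\mid e_j]\ge\gamma\|e_j\|^2/\kappa^2$. Hence $\mathbb E\|e_j\|^2\le e^{-\gamma j/\kappa^2}\|e_0\|^2$. The second claim follows from $\|r_j\|\le\|\Gamma\|\|e_j\|$, $\|e_0\|\le\|\Gamma^{-1}\|\|w\|$ and Markov's inequality. ■

### B.2. Proof of Lemma 7

**Proof** Write $w=(w_x,w_\lambda)$, split $d$ and $r$ likewise, and put $W^2=w^TDw$. By (3.1), $\sqrt{\eta_2/\eta_1}=\omega/100<1$. Hence

$$\sqrt{\eta_1}\|r\|\le\sqrt{\eta_2}\|w\|/8\le W/8,$$

which is the first claim. Define

$$a=\|d_x\|,\qquad \nu=\frac{2\|w_\lambda\|+\|r\|}{\sqrt{\xi_G}}\le\frac{17W}{8\sqrt{\eta_1\xi_G}}=\frac{17\sqrt{\xi_B}\,W}{400\,\Upsilon}.$$

Since $Gd_x=r_\lambda-w_\lambda$, the component of $d_x$ in the range of $G^T$ has norm $a'\le\min\{a,\nu\}$. Therefore

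$$d_x^TBd_x\ge\xi_B(a^2-a'^2)-2\Upsilon aa'-\Upsilon a'^2\ge\xi_Ba^2-4\Upsilon a\nu.$$

The equation $Bd_x+G^Td_\lambda=r_x-w_x$ gives $\sqrt{\xi_G}\|d_\lambda\|\le\|w_x\|+\|r\|+\Upsilon a$. Using both block equations and $\|r\|\le\Upsilon\nu$, we get

$$w^Td=r_x^Td_x-d_x^TBd_x+d_\lambda^T(2w_\lambda-r_\lambda)\le-\xi_Ba^2+6\Upsilon\nu a+\nu(\|w_x\|+\|r\|).$$

Since $\zeta\le2\Upsilon$, we have

$$\|w_x\|+\|r\|\le\frac{9W}{8\sqrt{\eta_2}}\le\frac{9\Upsilon W}{2\sqrt{\xi_B}}.$$

Combining the last two displays with the bound on $\nu$ yields

$$w^Td\le-\xi_Ba^2+0.255\sqrt{\xi_B}\,Wa+0.192\,W^2.$$

For the remaining term,

$$w^TD\Gamma_Hd=w^TD(r-w)+\eta_2w_x^T(H-B)d_x\le-\tfrac78W^2+\tfrac12\sqrt{\xi_B}\,Wa.$$

We add the two bounds and maximize over $a$. The result is at most $(0.755^2/4+0.192-0.875)W^2\le-W^2/2$. ■

### B.3. Proof of Lemma 8

**Proof** On $\mathcal C$ we have $v\ge0$ and $|u|\le\ell\le A^3v/3$, which gives the bounds on $p$. Then

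$$\|w\|\le g+p+sv+\|w_\perp\|\le g+4Av\le\ell\le g+\tfrac34Ap\le A\|w\|.$$

Let a superscript $+$ denote evaluation at $z+d$. The equation $\Gamma d=r-w$ gives

$$u^+=u+p+r_u,\qquad v^+=r_c/s,\qquad g^+=A(p+r_u)-r_v,\qquad w_\perp^+=r_\perp.$$

By (4.2), $v^+\ge8\|w\|/A^2$ and $|g^+-Ap|\le2\|w\|/A$. Since $\|w\|\le\ell\le A^3v/3$, we have $2\|w\|/A\le\tfrac23A^2v\le Ap$. Hence

$$0\le g^+\le2A\|w\|\le\tfrac14A^3v^+,\qquad\|w_\perp^+\|\le Av^+.$$

Using $g\le\|w\|$, we also obtain

$$\ell^+\ge Ap-\|w\|+4\|w\|\ge\tfrac12A^2v+3\|w\|\ge\ell+2\|w\|\ge|u^+|.$$

Thus $z+d\in\mathcal C$ and $\ell^+\ge(1+2/A)\ell$. Convexity of $\mathcal C$ and linearity of $\ell$ give the claim for $\alpha\in[0,1]$. Finally, (4.3) follows by induction and (A.1). ■

### B.4. Proof of Lemma 9

**Proof** The block form of $\Gamma$ gives the eigenvalues $1$, $1+\epsilon$, $-\epsilon$ and $(1\pm\sqrt5)/2$, and the stated eigenvector.

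Suppose $\|\Pi_jq\|^2\le1/2$, and let $y$ be a unit vector in the range of $S_j$. Its component orthogonal to $q$ has norm at least $1/\sqrt2$. Thus $\|\Gamma y\|\ge3/(5\sqrt2)$, while $|q^T\Gamma y|\le\epsilon\|\Pi_jq\|$. Maximizing $|q^T\Gamma y|/\|\Gamma y\|$ over $y$ proves (A.2).

Let $\hat u$ be the first column of $U$. In the original coordinates $(x,\lambda)$, the vector $\hat q=(0,\hat u)$ satisfies $\|q-\hat q\|\le2s$. Let $E\subset\mathbb R^m$ have dimension $m/16$ and contain the $\lambda$-parts of the columns of $S_j$. Then $\|\Pi_j\hat q\|\le\|\Pi_E\hat u\|$, where $\Pi_E$ projects onto $E$.

By [3, Lemma 2.2], for a uniformly random unit vector $\hat u\in\mathbb R^m$, a subspace $E$ of dimension $k<m$, and $\sigma>1$,

$$\mathbb P(\|\Pi_E\hat u\|^2\ge\sigma k/m)\le\exp\big(\tfrac k2(1-\sigma+\log\sigma)\big).$$

For $k=m/16$ and $\sigma=4$, this is at most $e^{-m/20}$. By Fubini's theorem, some fixed $\hat u$ satisfies $\mathbb P(\|\Pi_j\hat q\|\ge1/2)\le e^{-m/20}$. Since $1/2+2s<1/\sqrt2$, any orthogonal $U$ with this first column works. ■

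### B.5. Proof of Theorem 1

**Proof** In this proof, $w_k=\nabla\mathcal L_k$, and $d_k,r_k$ are the accepted direction and residual at outer iteration $k$. The inverse bound of [8, Lemma 6], applied to $\Gamma_k/\Upsilon$, states that

$$\|\Gamma_k^{-1}\|\le7\Upsilon^2/(\xi_B\xi_G)\le\eta_1.$$

By Lemma 6, all inner loops terminate almost surely.

Since $\nabla\mathcal L_\eta=w+\Gamma_HDw$, Lemma 7 gives $\nabla\mathcal L_\eta(z_k)^Td_k\le-\eta_2\|w_k\|^2/2$. Also $\|d_k\|\le2\eta_1\|w_k\|$. All trial points therefore lie in a ball, on which $\nabla\mathcal L_\eta$ has some Lipschitz constant $L>0$. Condition (2.4) then holds for every $\alpha\le\min\{1,(1-\beta)\eta_2/(4L\eta_1^2)\}$, so the stepsizes are bounded away from zero. Summing (2.4) gives $\sum_k\|w_k\|^2<\infty$.

Now suppose $z_k\to z^\star$ and $\|H_k-B_k\|\to0$. Then $\Gamma_k\to\Gamma^\star=\nabla^2\mathcal L(z^\star)$, and the limit satisfies Assumption 2 with $B=H$. Put $M=(\Gamma^\star)^{-1}+D$. Lemma 7 with $r=0$ shows that $M\succeq D/2$. Since $\|M\|\le2\eta_1$, the first claim of that lemma gives $\|r_k\|_M\le\|w_k\|_M/4$, where $\|y\|_M^2=y^TMy$.

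Taylor expansion at $z^\star$ yields

$$\begin{aligned}
\mathcal L_\eta(z)&=\mathcal L(z^\star)+\tfrac12\|\nabla\mathcal L(z)\|_M^2+o(\|\nabla\mathcal L(z)\|^2),\\
\nabla\mathcal L(z_k+d_k)&=r_k+o(\|w_k\|),\\
\nabla\mathcal L_\eta(z_k)^Td_k&=w_k^TM(r_k-w_k)+o(\|w_k\|^2).
\end{aligned}$$

Thus a unit step decreases $\mathcal L_\eta$ by at least $(15/32-o(1))\|w_k\|_M^2$. Condition (2.4) requires a decrease of at most $(5/12+o(1))\|w_k\|_M^2$. Hence $\alpha_k=1$ eventually, and the second expansion gives the rate. ■

### B.6. Proof of Proposition 2

**Proof** Put $a=\Upsilon/2$, $\zeta'=\min\{\zeta,a\}\ge\zeta/4$ and $\bar a=a-\zeta'/2\ge\Upsilon/4$. Take $f(x)=x^THx/2$ and $c(x)=\sqrt{\xi_G}\,x_2$, with

$$B=\begin{pmatrix}\xi_B&a\\a&0\end{pmatrix},\qquad H=\begin{pmatrix}\xi_B&a-\zeta'\\a-\zeta'&0\end{pmatrix}.$$

Assumption 2 holds, and $0$ is the unique solution. At $z=(1,-\xi_B/\bar a,-\bar a/\sqrt{\xi_G})$, the direction $d=z$ has residual

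$$(\Gamma+\Gamma_H)z=\big(0,\,0,\,-2\xi_B\sqrt{\xi_G}/\bar a\big).$$

The second entry of $w=\Gamma_Hz$ is $-\zeta'/2$. The relative residual is therefore at most $4\xi_B\sqrt{\xi_G}/(\bar a\zeta')\le64\,\omega$. It is the same at every positive multiple of $z$. ■

### B.7. Proof of Theorem 3

**Proof** The sketch satisfies Assumption 3, so each inner loop terminates almost surely. Fix $z\in\mathcal C\setminus\{0\}$ and put $\mu=A^2/(A^2+s^2)\ge1/2$. The two possible updates act on the residual as

$$\mathrm{I}:\ (r_u,r_v,r_c)\mapsto(0,\,0,\,r_c-\mu sr_v/A),\qquad \mathrm{II}:\ (r_u,r_v,r_c)\mapsto(r_u,\,r_v-Ar_c/s,\,0).$$

Repeating an update has no effect. The initial residual is $(-p,-g,sv)$. If II comes first, it gives $(-p,-g-Av,0)$. This vector has norm at least $\|w\|$ and is not accepted.

In either order, the first application of I gives $(0,0,a)$ with

$$a\ge\frac{\mu s(g+Av)}{A}\ge\frac{s\|w\|}{8A}\ge\frac{8s\|w\|}{A^2},$$

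where we used (A.1) and $A\ge64$. From then on, the residual evolves by

$$(0,0,a)\mapsto(0,-Aa/s,0)\mapsto(0,0,\mu a).$$

The middle vector has norm at least $a$, so it is never the first to be accepted. The accepted residual is therefore $(0,0,a')$, where either $a'$ is the first value of $a$, or $a'\ge\theta\|w\|/2$. Since $\theta\ge16s/A^2$, both cases give (4.2). Lemma 8 and induction on $k$ complete the proof. ■

### B.8. Proof of Theorem 4

**Proof** We may assume $\delta<1$, and by homogeneity $\|w\|=1$. Note that $\theta_0=250\sqrt\varrho\,s/A^2\le A^{-2}$ and $0.99s^2\le\epsilon\le s^2$.

Choose $U$ by Lemma 9, and put $J=N\lceil\epsilon^{-2}\rceil\le s^{-5}/\gamma$. Replace every sketch with $\|\Pi_jq\|^2>1/2$ by zero. This alters the first $J$ steps with probability at most $Je^{-m/20}$, which is bounded by the second term of $\delta$. We analyze the modified process. It satisfies (A.2) surely, and since $e^{-m/20}\le\gamma/2$,

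$$\tfrac\gamma2I\preceq\mathbb E\Pi_j\preceq\varrho\gamma I.$$

*Step 1: one-step estimates.* Define

$$a_j=-q^Te_j,\qquad\phi_j=\|e_j+a_jq\|,\qquad h_j=\|P_je_j\|,\qquad\psi_j=\|P_jq\|.$$

Thus $a_j$ measures the error along the slow eigenvector, and $\phi_j$ measures the rest. By Lemma 9,

$$q^Tr_j=\epsilon a_j,\qquad \tfrac35\phi_j\le\|r_j\|\le\epsilon|a_j|+\tfrac53\phi_j.$$

Initially $\epsilon a_0=q^Tw=(tg+sv)/\sqrt{1+t^2}$. By (A.1),

$$\frac{s}{5A}\le\epsilon a_0\le2s,\qquad \phi_0\le\tfrac53\le9As\,a_0,\qquad \epsilon\|e_0\|\le3s. \tag{B.1}$$

We have $\|e_{j+1}\|^2=\|e_j\|^2-h_j^2$ and $|a_{j+1}-a_j|\le\psi_jh_j$. It follows that

$$\phi_{j+1}^2\le\phi_j^2-h_j^2+2|a_j|\psi_jh_j\le\phi_j^2-\tfrac12h_j^2+2\psi_j^2a_j^2. \tag{B.2}$$

Let $\mathbb E_j$ denote expectation given the sketches before step $j$. Lemma 6 and (A.2) give

$$\mathbb E_jh_j^2\ge\tfrac\gamma6\|r_j\|^2,\qquad\mathbb E_j\psi_j^2\le6\varrho\gamma\epsilon^2. \tag{B.3}$$

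*Step 2: a likely event.* Divide the steps into blocks $[i,i+N)$ for $i=0,N,\dots,J-N$. Put $\chi=\sqrt{\varrho\Lambda}\,\epsilon\le s^{-1/6}\epsilon$. Consider the following properties.

- (E1) Each block contains an index $j$ with $\|r_j\|\le18\sqrt\varrho\,\epsilon\|e_i\|$.
- (E2) In each block, $\sum_j\psi_j^2\le36\chi^2$.
- (E3) $\|r_J\|\le\theta_0$, so that $T\le J$.

For (E1), fix a block, and let $\mathcal N_j$ be the event that the inequality fails at all of $i,\dots,j$. On $\mathcal N_j$, (B.2) and (B.3) give

$$\mathbb E_j\phi_{j+1}^2\le\phi_j^2-\tfrac{\gamma}{12}\|r_j\|^2+12\varrho\gamma\epsilon^2\|e_i\|^2\le\phi_j^2-\gamma\big(\tfrac1{12}-\tfrac1{27}\big)\|r_j\|^2\le\big(1-\tfrac\gamma{60}\big)\phi_j^2.$$

Hence $\mathbb E_i[\phi_j^2\mathbf 1_{\mathcal N_j}]\le(1-\gamma/60)^{j-i}\|e_i\|^2$. On $\mathcal N_j$ we also have $\phi_j\ge10\epsilon\|e_i\|>0$. By Markov's inequality, $\mathbb P(\mathcal N_{i+N-1})\le\epsilon^{-2}e^{-\Lambda/60}$.

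For (E2), the variables $\|\Pi_jq\|^2$ are independent and lie in $[0,1]$. Their sum $X$ over a block has mean at most $\varrho\gamma N\le2\varrho\Lambda$. Since $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$, we get $\mathbb P(X>6\varrho\Lambda)\le e^{-\Lambda}$. By (A.2), this bounds the failure probability of (E2) in one block.

For (E3), (B.3) and $\|r_j\|\ge\epsilon\|e_j\|$ give

$$\mathbb E\|e_J\|^2\le e^{-\gamma\epsilon^2J/6}\|e_0\|^2\le e^{-\Lambda/6}\|e_0\|^2.$$

By (B.1) and Markov's inequality, (E3) fails with probability at most $A^4\epsilon^{-2}e^{-\Lambda/6}$.

There are $\lceil\epsilon^{-2}\rceil$ blocks, so the total failure probability is at most $s^{-9}e^{-\Lambda/60}$. From now on, we assume (E1)–(E3).

*Step 3: the error stays aligned with $q$.* For $j\le J$, put $i=0$ if $j<N$, and $i=(\lfloor j/N\rfloor-1)N$ otherwise. The steps from $i$ to $j$ lie in at most two blocks. By Cauchy–Schwarz, (E2) and $\sum_{l\ge i}h_l^2\le\|e_i\|^2$,

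$$|a_j-a_i|\le9\chi\|e_i\|.$$

If $j\ge N$, we sum (B.2) from the index that (E1) supplies in the block starting at $i$. This gives

$$\phi_j^2\le(900\varrho\epsilon^2+144\chi^2)\|e_i\|^2\le(33\chi)^2\|e_i\|^2. \tag{B.4}$$

If $j<N$, we sum from zero and use (B.1) to get $\phi_j\le(9As+12\chi)\|e_0\|$. In both cases,

$$\phi_j\le0.1\|e_i\|,\qquad a_j\ge a_i-0.1\|e_i\|.$$

Now $a_0\ge2\phi_0$ by (B.1), and $a_i\ge2\phi_i$ implies $a_i\ge0.89\|e_i\|$. By induction on $j$,

$$a_j\ge0.79\|e_i\|\ge2\phi_j\qquad\text{for all }j\le J. \tag{B.5}$$

*Step 4: proof of (ii).* Let $j\le T$. If $j<N$, then (B.1) and (B.5) give $\epsilon a_j\ge0.79s/(5A)\ge9s/A^2$.

If $j\ge N$, the index supplied by (E1) is smaller than $T$, so its residual exceeds $\theta_0$. By (B.5),

$$\theta_0<18\sqrt\varrho\,\epsilon\|e_i\|\le23\sqrt\varrho\,\epsilon a_j.$$

Again $\epsilon a_j\ge9s/A^2$. In this case, (B.1) and (B.4) also give

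$$\|r_j\|\le(\epsilon+55\chi)\|e_0\|\le168s^{5/6}\le A^{-2}.$$

Thus, under either condition in (ii), the residual $r=r_j$ satisfies $\|r\|\le A^{-2}$ and $q^Tr\ge9s/A^2$. Since $t\le s$,

$$r_c=\sqrt{1+t^2}\,q^Tr+tr_v\ge8s/A^2.$$

This is (4.2).

*Step 5: proof of (i).* For $j<J$, the identity $\|e_{j+1}\|^2=\|e_j\|^2-h_j^2$ and (B.2) give

$$a_{j+1}^2-\phi_{j+1}^2\ge a_j^2-\phi_j^2-4\psi_j^2a_j^2\ge e^{-6\psi_j^2}(a_j^2-\phi_j^2).$$

The last inequality uses $a_j^2\le\tfrac43(a_j^2-\phi_j^2)$, which follows from (B.5), and $\psi_j^2\le3\epsilon^2$. Therefore

$$\theta_0^2\ge\epsilon^2a_T^2\ge\frac34\Big(\frac{s}{5A}\Big)^2\exp\Big(-6\sum_{j<T}\psi_j^2\Big).$$

Since $A\ge10^7\varrho$, this implies $\sum_{j<T}\psi_j^2\ge\tfrac16\log A$. On the other hand, (E2) gives

$$\sum_{j<T}\psi_j^2\le36\chi^2(T/N+1)\le36\varrho\gamma s^4T+1.$$

As $\log A\ge12$, we conclude that $T\ge\tau$.

Finally, on the event (i)–(ii), both termination rules in the theorem return an iterate covered by (ii). Each outer iteration uses fresh sketches. Lemma 8 and a union bound over $K$ iterations prove the last claim. ■

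### B.9. Proof of Corollary 5

**Proof** The map $z\mapsto w$ is linear and invertible. By (A.1), $\ell$ is therefore comparable to $\|z\|$ on $\mathcal C$. Choose $R>0$ so small that the minimum $\Phi_R$ of $\Phi$ on the compact set $\mathcal C\cap\{\ell=R\}$ exceeds $\Phi(0)$. By continuity, some $z'\in\mathcal C$ with $0<\ell(z')<R$ has $\Phi(z')<\Phi_R$.

Let $\bar z$ minimize $\Phi$ on $\mathcal C\cap\{\ell(z')\le\ell\le R\}$. Then $\ell(\bar z)<R$. By Lemma 8, if $d$ is outward at $\bar z$, the point $\bar z+\alpha d$ stays in this set for all small $\alpha\ge0$. Hence $\Phi(\bar z+\alpha d)\ge\Phi(\bar z)$. Since $R$ can be arbitrarily small, the claim follows. For Proposition 2, replace $\mathcal C$ by the ray and $\ell$ by the norm. ■

## Appendix C. Algorithm

**Algorithm 1: Sketched SQP with an order-optimal forcing term**

**Input:** $z_0$; the constants of Assumption 2; $\beta\in(0,1/3]$; $\theta\in(0,\omega/800]$.

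Set $\eta_1,\eta_2$ by (3.1). For $k=0,1,2,\dots$:

1. Compute $\nabla\mathcal L_k$, $G_k$ and $B_k$. Stop if $\nabla\mathcal L_k=0$.
2. Run (2.2) from zero until (2.3) holds, and call the result $d$.
3. Take the largest $\alpha_k\in\{1,\tfrac12,\tfrac14,\dots\}$ satisfying (2.4).
4. Set $z_{k+1}=z_k+\alpha_kd$.
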